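# Diagonally scaled Toeplitz preconditioners for finite elements on shape-regular meshes: spectral clusters and conformal flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which elliptic problems admit meshes on which a diagonally scaled principal submatrix of a Toeplitz Laplacian is spectrally equivalent to the stiffness matrix and clusters its spectrum. The meshes, the numbering, the scaling, the polynomial degree and the (fixed, banded, block) Toeplitz Laplacian may all be chosen, and the meshes may approximate the domain from inside.

For quasi-uniform meshes and a measurable uniformly elliptic tensor, a cluster on $[a,b]$ is attainable exactly when a uniformly locally bi-Lipschitz change of variables brings the tensor between $a\omega^2\mathrm{Id}$ and $b\omega^2\mathrm{Id}$, where $\omega$ is an invertible multiplier of $H^1_0$. For shape-regular meshes and a smooth tensor $K$, a strong cluster at $1$ is attainable exactly when the domain, with the metric $K^{-1}$, embeds conformally in Euclidean space. This always holds in the plane. In dimension $d\ge3$, its failure forces at least $ch^{-d}$ outliers on every spectrally equivalent preconditioner of this form.

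## 1. Introduction

We study preconditioners for finite element approximations of

$$
\operatorname{div}(-K(x)\nabla u+\beta(x)u)=F\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0, \tag{1.1}
$$

where $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set. The preconditioners have the form

$$
P_n=D_n^{1/2}\,\Pi_nT\Pi_n^T\,D_n^{1/2}. \tag{1.2}
$$

Here $T$ is a Toeplitz discretization of a Laplacian, $\Pi_n$ selects one lattice site for each unknown, and $D_n$ is diagonal.

This strategy goes back to Concus and Golub [5], and its spectral analysis was developed in [17, 18]. Russo, Serra Capizzano and Tablino Possio [16] treat a scalar $C^2$ coefficient on a hexagon meshed by equilateral triangles. They prove spectral equivalence and a strong cluster at $1$. They ask what it should mean for a mesh to converge to a structured one, and which spectral results then survive. They also point to rough coefficients, higher degree and higher dimension.

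We ask for which problems *any* choice of meshes, numberings and scalings makes (1.2) both spectrally equivalent and clustering. The answer involves the transformed tensor

$$
K_\Phi=\frac{D\Phi\,K\,D\Phi^T}{|\det D\Phi|}.
$$

Meshes are shape regular, and they may cover inner approximations of $\Omega$ unless they are called fitted. Spectral equivalence is required in all the following statements.

- On quasi-uniform meshes, with $K$ measurable and uniformly elliptic, a cluster on $[a,b]$ is attainable if and only if $a\omega^2\mathrm{Id}\le K_\Phi\le b\omega^2\mathrm{Id}$ for a pair $(\Phi,\omega)$ as in Definition 2.4 (Theorem 4.1).
- For smooth $K$, with arbitrary mesh grading, a strong cluster at $1$ is attainable if and only if $(\Omega,K^{-1})$ embeds conformally in $\mathbb R^d$. Otherwise there is $\kappa_0>1$ such that at least $ch^{-d}$ eigenvalues lie outside any given interval $[a,b]$ with $b/a<\kappa_0$ (Theorem 4.3).
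- On every simply connected polygon, with $K$ continuous and $\det K\in C^2$, there are fitted meshes on which a scaled, unprojected two-level Toeplitz matrix gives a strong cluster (Theorem 4.4).

Earlier work starts from a given mesh or map. Beckermann and Serra-Capizzano [3] compute the spectral distribution on mapped uniform meshes, where the transformed tensor already appears. Gergelits, Nielsen and Strakoš [7] determine the spectrum of a planar anisotropic operator preconditioned by the Laplacian. Kamenski, Huang and Xu [10] relate conditioning to mesh uniformity in the metric $K^{-1}$. The negative theorem of Serra Capizzano and Tyrtyshnikov [19] concerns circulant-like approximations of a given multilevel Toeplitz matrix.

Our main contribution is the converse direction, in which the map must be recovered from the matrices. Recovering a map from an isomorphism of function spaces is a known idea in the continuous setting [2, 21]. Here the spaces are discrete, the numbering is arbitrary, and the sharp spectral bounds may fail for $o(h^{-d})$ eigenvalues.

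Section 2 describes the discretization and the preconditioners. Section 3 proves the necessary condition, and Section 4 constructs the meshes. Section 5 gives examples, and Section 6 lists open questions.

## 2. Finite element approximation and preconditioning strategy

The tensor $K$ is real, symmetric, positive definite and measurable, with $K$ and $K^{-1}$ bounded. The field $\beta$ is bounded. We write $M[z]=z^*Mz$. The symbol $\asymp$ denotes two-sided bounds with positive constants independent of the mesh.

A *mesh family* is a sequence of conforming, uniformly shape-regular simplicial meshes of open polytopes $\Omega_h\subset\Omega$. The maximal diameter $h$ tends to $0$, and every compact subset of $\Omega$ lies in $\Omega_h$ for small $h$. The family is *fitted* if $\Omega_h=\Omega$, and *quasi-uniform* if all diameters are $\asymp h$.

We use Lagrange elements of a fixed degree $p\ge1$ that vanish on $\partial\Omega_h$. Their interior nodes are $x_1,\dots,x_n$, and $Iz$ is the finite element function with nodal vector $z$. The matrix of (1.1) is $A_n=\Theta_n+B_n$, where

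$$
w^*\Theta_nz=\int K\nabla Iz\cdot\overline{\nabla Iw},\qquad w^*B_nz=-\int Iz\,\beta\cdot\overline{\nabla Iw}.
$$

Let $h_\sigma$ be the diameter of an element $\sigma$, and $h_i$ that of an element containing $x_i$. Let $\operatorname{osc}_\sigma z$ be the largest difference between nodal values on $\sigma$. By scaling,

$$
\int_\sigma|\nabla Iz|^2\asymp h_\sigma^{d-2}(\operatorname{osc}_\sigma z)^2,\qquad(\Theta_n)_{ii}\asymp h_i^{d-2}. \tag{2.1}
$$

Fix $s\ge1$, and call the points $(k,\alpha)\in\mathbb Z^d\times\{1,\dots,s\}$ *sites*. Let $L$ be the Laplacian of the graph that joins $(k,\alpha)$ to $(k\pm e_l,\alpha)$ and to all $(k,\alpha')$.

**Definition 2.1.** A *Toeplitz Laplacian* is a real symmetric matrix $T$ on the sites that has finite range, is invariant under $\mathbb Z^d$, and satisfies $T[w]\asymp L[w]$. A *scaled Toeplitz preconditioner* is a sequence (1.2) in which $T$ is a fixed Toeplitz Laplacian, $D_n$ is positive diagonal, and $\Pi_n$ is given by an injective numbering of the nodes by sites.

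The stiffness matrix of any constant-coefficient diffusion operator on any periodic mesh, in any degree, is a Toeplitz Laplacian. Some restriction on $T$ is unavoidable: every symmetric matrix with constant diagonal is a principal submatrix of some Toeplitz matrix.

Through the numbering, we regard nodal vectors as functions on the sites, extended by zero. Products of vectors are taken entrywise.

**Lemma 2.2.** *There are a positive definite matrix $Q$ and vectors $c_1,\dots,c_s\in\mathbb R^d$ with the following properties. For a site $i=(k,\alpha)$ put $\hat y_i=k+c_\alpha$.*

*(i) As $\theta\to0$,*

$$
q(\theta):=\sum_{i=(0,\alpha)}\sum_jT_{ij}\cos\big(\theta\cdot(\hat y_j-\hat y_i)\big)=Q[\theta]+O(|\theta|^3).
$$

*(ii) For each $\vartheta\in\mathbb R^d$ there is $C$ such that, for small $t>0$ and all finitely supported $w$,*

$$
s\,T[w]\ge2t\sum_{l=1}^d(Q\vartheta)_l\sum_i\operatorname{Im}(\overline{w_i}\,w_{i+e_l})-\big(t^2Q[\vartheta]+Ct^3\big)\sum_i|w_i|^2 .
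$$

*Proof.* Define the $s\times s$ symbol $f$ by $T(e^{\mathrm i\theta\cdot k}z)=e^{\mathrm i\theta\cdot k}f(\theta)z$. It is equivalent to the symbol of $L$. Hence its least eigenvalue satisfies $\lambda(\theta)\asymp|\theta|^2$ on $[-\pi,\pi]^d$, and $\ker f(0)$ is spanned by $(1,\dots,1)$. Near $0$ this eigenvalue is simple and analytic, so $s\lambda(\theta)=Q[\theta]+O(|\theta|^3)$ with $Q>0$.

Normalize its eigenvector to have first component $1$. Since $f(-\theta)=\overline{f(\theta)}$, its components are $e^{\mathrm i\theta\cdot c_\alpha}+O(|\theta|^2)$ with real $c_\alpha$. The value of the form $f(\theta)$ on $(e^{\mathrm i\theta\cdot c_\alpha})_\alpha$ is $q(\theta)$. Therefore $q=s\lambda+O(|\theta|^4)$, which gives (i).

By Parseval's identity, (ii) follows from

$$
s\lambda(\theta)\ge2t\sum_l(Q\vartheta)_l\sin\theta_l-t^2Q[\vartheta]-Ct^3 .
$$

For $|\theta|\ge C_1t$ with $C_1$ large, this follows from $\lambda\ge c|\theta|^2$. For $|\theta|\le C_1t$, it follows from Taylor's formula and $Q[\theta-t\vartheta]\ge0$. ∎

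**Definition 2.3.** The preconditioner is *spectrally equivalent* if $P_n[z]\asymp\Theta_n[z]$. It *clusters on $[a,b]$*, where $0<a\le b$, if for every $\varepsilon>0$ only $o(h^{-d})$ eigenvalues of $P_n^{-1}\Theta_n$ lie outside $[a-\varepsilon,b+\varepsilon]$. A matrix sequence is *strongly clustered at $1$* if for every $\varepsilon>0$ the number of its eigenvalues with $|\lambda-1|>\varepsilon$ is bounded.

On quasi-uniform meshes $n\asymp h^{-d}$, so clustering on $[a,b]$ is the usual weak clustering with $o(n)$ outliers.

**Definition 2.4.** A pair $(\Phi,\omega)$ is *admissible* if:

- $\Phi$ is a homeomorphism of $\Omega$ onto an open subset of $\mathbb R^d$, and $\Phi,\Phi^{-1}$ are locally Lipschitz with bounded derivatives;
- $\omega\in H^1_{\rm loc}(\Omega)$ is positive, $\omega$ and $1/\omega$ are bounded, and

$$
\int|\nabla\omega|^2\zeta^2\le C\int|\nabla\zeta|^2\qquad\text{for all }\zeta\in C_c^\infty(\Omega). \tag{2.2}
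$$

The second condition says that multiplication by $\omega$ is an automorphism of $H_0^1(\Omega)$.

A *quasiconformal embedding* is a homeomorphism onto an open set that lies in $W^{1,d}_{\rm loc}$ and satisfies $|D\Phi|^d\le C|\det D\Phi|$ almost everywhere.

## 3. Spectral analysis on general meshes

Throughout this section, $P_n$ is a spectrally equivalent scaled Toeplitz preconditioner that clusters on $[a,b]$. We assume that **the family is quasi-uniform or $d\ge3$**. We pass to subsequences freely. Constants may depend on the test functions, but not on $h$ or on the parameter $t$ used below.

### 3.1. The limits of the scaling and of the numbering

**Lemma 3.1.** *There are lengths $\eta=\eta(h)\le Ch$ such that the numbers $\omega_i>0$ defined by $(D_n)_{ii}=\eta^{d-2}\omega_i^2$ satisfy $\omega_i^2\asymp(h_i/\eta)^{d-2}$, and $I\log\omega$ is bounded in $H^1_{\rm loc}(\Omega)$. For a quasi-uniform family one can take $\eta=h$.*

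*Proof.* Comparing diagonal entries gives $(D_n)_{ii}\asymp h_i^{d-2}$. Let $\zeta\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ near a given compact set, and put $m_i=(D_n)_{ii}^{1/2}\zeta(x_i)$. Spectral equivalence gives $L[m]\le C$.

For real $\gamma$, the function $r\mapsto r^{1+\mathrm i\gamma}$ is Lipschitz on $[0,\infty)$ and vanishes at $0$. Thus $L[m^{1+\mathrm i\gamma}]\le C$, and so $\Theta_n[D_n^{-1/2}m^{1+\mathrm i\gamma}]\le C$. Where $\zeta=1$, the entries of the last vector are $\exp(\frac{\mathrm i\gamma}2\log(D_n)_{ii})$.

The oscillation of $\log(D_n)_{ii}$ on an element is bounded. For a small fixed $\gamma>0$, it is therefore comparable to the oscillation of this exponential. By (2.1), $\nabla I\log\omega$ is bounded in $L^2_{\rm loc}$, whatever $\eta$ is.

In the quasi-uniform case take $\eta=h$, so that $\omega_i\asymp1$. Otherwise $d\ge3$, and we choose $\eta$ so that $I\log\omega$ has mean zero on a fixed ball. Poincaré's inequality then gives the $H^1_{\rm loc}$ bound. On that ball $I\log\omega\le\frac{d-2}2\log(h/\eta)+C$, whence $\eta\le Ch$. ∎

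With this notation $P_n[z]=\eta^{d-2}T[\omega z]$. We place the site $i$ at $y_i=\eta\hat y_i$.

Divide each element among its nodes by nearest distance. This gives cells $C_i$ with $|C_i|\asymp h_i^d$. Let $z^\flat$ be the function equal to $z_i$ on $C_i$. If $Iz$ is bounded in $H^1_{\rm loc}$, then $Iz-z^\flat\to0$ in $L^2_{\rm loc}$. So $\omega^\flat$ converges almost everywhere to a function $\omega(x)$ with $\log\omega\in H^1_{\rm loc}$.

The node density $\nu_h=\eta^d/(s|C_i|)$ on $C_i$ is comparable to $(\omega^\flat)^{-2d/(d-2)}$ if $d\ge3$, and to $1$ if $d=2$. Take a weak-$*$ limit of the ratio, and multiply it by $\omega^{-2d/(d-2)}$ or by $1$ respectively. This defines a limit density $\nu>0$.

A *cutoff* is a real function $\tau\in C_c^\infty(\Omega\times(0,\infty))$. The same letter denotes the nodal vector $\tau_i=\tau(x_i,\omega_i)$ and, in integrals, the function $\tau(x,\omega(x))$. Nodes with $\tau_i\ne0$ are *active*. They satisfy $h_i\asymp\eta$, so they are $c\eta$-separated and their number is $O(\eta^{-d})$. For uniformly bounded vectors $z$ with $z^\flat\to z_\infty$ almost everywhere, the definition of $\nu$ gives

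$$
\frac{\eta^d}s\sum_i\tau_iz_i\longrightarrow\int_\Omega\tau z_\infty\,\nu\,dx. \tag{3.1}
$$

A cutoff is Lipschitz in $(x,\log\omega)$, and $\tau/\omega$ is again a cutoff. Lemma 3.1 and spectral equivalence therefore give

$$
\Theta_n[\tau]\le C,\qquad\eta^{d-2}L[\tau]\le C. \tag{3.2}
$$

Let $Z_\tau^h$ be the multilinear interpolant on $\eta\mathbb Z^d$ of the values of $\tau$ on the layer $\alpha=1$. It is bounded in $H^1(\mathbb R^d)\cap L^\infty$, and its support has bounded measure. The interpolants of the other layers obey the same bounds and differ from it by $O(\eta)$ in $L^2$.

**Lemma 3.2.** *After translations of the numberings, which do not change $P_n$, the functions $y^\flat$ converge almost everywhere to a map $\Phi:\Omega\to\mathbb R^d$. For every $\phi\in C_c^\infty(\mathbb R^d)$, we have $I\phi(y)\rightharpoonup\phi\circ\Phi$ in $H^1_{\rm loc}(\Omega)$.*

*Proof.* Take a cutoff with $\int\tau^2\nu>0$. By (3.1) and the bound on its support, $Z_\tau^h$ is bounded below in $L^{2+4/d}$. As in [13], summing the Gagliardo–Nirenberg inequality over unit cubes $E$ gives

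$$
\int|Z|^{2+4/d}\le C\|Z\|_{H^1}^2\,\sup_E\|Z\|_{L^2(E)}^{4/d}.
$$

Hence some cube of side $2$ contains the points $y_i$ of at least $c\eta^{-d}$ active nodes. We translate the numbering so that this cube stays bounded.

Take $\zeta$ as in Lemma 3.1 and put $m_i=\omega_i\zeta(x_i)$. Spectral equivalence and the product rule for differences give

$$
\Theta_n[\zeta\phi(y)]\le C\|\phi\|_\infty^2\,\eta^{d-2}L[m]+C\eta^d\sum_im_i^2\sup_{B(y_i,C\eta)}|\nabla\phi|^2 .
$$

Here $\eta^{d-2}L[m]\le C$. If $d\ge3$, then $\eta^d\sum m_i^{2d/(d-2)}\le C\sum h_i^d\le C$. If $d=2$, then $m$ is bounded. Hölder's inequality and injectivity of the numbering now give, with $C$ independent of $\phi$,

$$
\limsup_{h\to0}\Theta_n[\zeta\phi(y)]\le C\big(\|\phi\|_\infty^2+\|\nabla\phi\|_{L^d}^2\big). \tag{3.3}
$$

Apply Rellich's theorem for a countable dense set of $\phi$. Then $y^\flat$ converges almost everywhere in $\mathbb R^d\cup\{\infty\}$ to a map $\Phi$. The stated weak convergence holds with the convention $\phi(\infty)=0$.

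Now use $\phi(\cdot/r)$ with $\phi(0)=1$, and let $r\to\infty$. The right side of (3.3) does not depend on $r$. So the indicator of $\{\Phi\ne\infty\}$ belongs to $H^1_{\rm loc}$ and is constant. By our choice of translations, this set has positive measure. ∎

On each set $\{|\Phi|<r\}$, the map $\Phi$ agrees with a Sobolev map. It therefore has an approximate derivative $D\Phi$ almost everywhere, and the area formula holds on the set of approximate differentiability [6, 3.1.8 and 3.2.5].

**Lemma 3.3.** *For each cutoff, $Z_\tau^h$ converges weakly in $H^1(\mathbb R^d)$ and strongly in $L^2(\mathbb R^d)$ to a function $Z_\tau$ such that*

$$
\Phi_\#(\tau\nu\,dx)=Z_\tau\,dy,\qquad Z_\tau\circ\Phi=\tau\quad\text{a.e.} \tag{3.4}
$$

*The map $\Phi$ is injective outside a null set, preimages of null sets are null, and $|\det D\Phi|=\nu$ almost everywhere.*

*Proof.* By (3.1) with $z=\phi(y)$, every weak limit point satisfies the first identity. So the limit is unique. The convergence is strong in $L^2_{\rm loc}$. No mass escapes to infinity, because $y^\flat$ has a finite limit almost everywhere. Strong convergence gives $Z_{\tau\tau'}=Z_\tau Z_{\tau'}$.

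Letting $0\le\tau\uparrow1$ shows that $\Phi_\#(\nu\,dx)=\rho\,dy$, where $\rho=\lim Z_\tau\le1$. In particular, preimages of null sets are null. For any cutoff $\tau'\ge0$,

$$
\int\tau'\,|Z_\tau\circ\Phi-\tau|^2\nu\,dx=\int\big(Z_\tau^2Z_{\tau'}-2Z_\tau Z_{\tau\tau'}+Z_{\tau^2\tau'}\big)\,dy=0 .
$$

This proves the second identity, and it also gives $\rho\circ\Phi=1$ almost everywhere.

Countably many cutoffs separate points. So there is a set of full measure on which $\Phi$ is injective and approximately differentiable, and on which $\rho\circ\Phi=1$. For its Borel subsets $E$, we get $\int_E\nu=|\Phi(E)|=\int_E|\det D\Phi|$. ∎

### 3.2. Oscillating test vectors

The outliers may affect every smooth vector. The next lemma shows that they are negligible at the energy scale $\eta^{-2}$ of oscillating vectors.

**Lemma 3.4.** *Let $\tau$ be a cutoff, and let $v=v(h)$ satisfy $|v_i|=|\tau_i|$. Then*

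$$
a\,\eta^2P_n[v]-o(1)\le\eta^2\Theta_n[v]\le b\,\eta^2P_n[v]+o(1).
$$

*Proof.* Let $J$ be the set of active nodes. The $J\times J$ blocks of $\Theta_n$ and $P_n$ have norm $O(\eta^{d-2})$, so both normalized energies are bounded.

For $\gamma\in\mathbb R^d$ put $v_i^\gamma=v_ie^{\mathrm i\gamma\cdot x_i/\eta}$. For $M=\Theta_n$ and for $M=P_n$, we have

$$
\eta^2\big|M[v^\gamma]-M[v]\big|\le C|\gamma|\,\eta\sum_{i,j\in J}|M_{ij}|\,|x_i-x_j|\le C|\gamma|. \tag{3.5}
$$

For $\Theta_n$, the last inequality holds because coupled nodes are at distance $O(\eta)$. For $P_n$, choose a cutoff $\tau'$ equal to $1$ on the support of $\tau$, and apply (3.2) to the components of $x\tau'$. This gives $\eta^{d-2}\sum_{i,j\in J}|T_{ij}||x_i-x_j|^2\le C$, and the Cauchy–Schwarz inequality yields (3.5).

Fix $\varepsilon>0$. Simultaneous diagonalization gives a matrix $R$ of rank $o(h^{-d})=o(\eta^{-d})$ such that $0\le R\le CP_n$ and

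$$
(a-\varepsilon)P_n-R\le\Theta_n\le(b+\varepsilon)P_n+R. \tag{3.6}
$$

Let $\gamma$ be a centered Gaussian vector with covariance $\delta^2\mathrm{Id}$. The matrix $\Sigma=\mathbb E\,v^\gamma(v^\gamma)^*$ is supported in $J\times J$, and

$$
|\Sigma_{ij}|\le C\exp\big(-\delta^2|x_i-x_j|^2/2\eta^2\big).
$$

The active nodes are $c\eta$-separated, so $\|\Sigma\|\le C_\delta$. Consequently

$$
\eta^2\,\mathbb E\,R[v^\gamma]=\eta^2\operatorname{tr}(R\Sigma)\le C_\delta\,\eta^d\operatorname{rank}R\to0 .
$$

Evaluate (3.6) on $v^\gamma$, take expectations and use (3.5). Let $h\to0$, and then $\delta,\varepsilon\to0$. ∎

**Lemma 3.5.** *Almost everywhere, $a\omega^2Q\le K_\Phi\le b\omega^2Q$.*

*Proof.* Let $\tau$ be a cutoff and put $m=\omega\tau$. Let $g$ be a real nodal vector with $\nabla Ig$ bounded in $L^2_{\rm loc}$. For small $t>0$, put

$$
v=\tau e^{\mathrm itg/\eta},\qquad V=Iv .
$$

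The function $V$ is bounded, and it vanishes on elements without active nodes. On any other element $\sigma$, fix a node $j$ and put $G=\eta^{-1}\operatorname{osc}_\sigma g$. Expanding the exponential at the nodes gives

$$
\begin{aligned}
e^{-\mathrm itg_j/\eta}\,V&=\tau_j+O(tG+\operatorname{osc}_\sigma\tau),\\
e^{-\mathrm itg_j/\eta}\,\eta\nabla V&=\mathrm it\tau_j\nabla Ig+O(t^2G^2+\operatorname{osc}_\sigma\tau).
\end{aligned} \tag{3.7}
$$

By (2.1) and (3.2), the integrals over these elements satisfy $\int G^2\le C$ and $\int\operatorname{osc}\tau=O(\eta)$.

*Upper bound.* Take $g=\phi(y)$ with real $\phi\in C_c^\infty(\mathbb R^d)$. For a bounded measurable vector field $X$, completing the square gives

$$
K[\eta\nabla V]\ge2tX\cdot\operatorname{Im}(\overline V\eta\nabla V)-t^2K^{-1}[X]\,|V|^2 .
$$

By (3.7), $\operatorname{Im}(\overline V\eta\nabla V)=t\tau_j^2\nabla Ig+O(t^2G^2+\operatorname{osc}_\sigma\tau)$. Lemma 3.2 therefore gives

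$$
\liminf\eta^2\Theta_n[v]\ge t^2\int\tau^2\big(2X\cdot\nabla(\phi\circ\Phi)-K^{-1}[X]\big)-Ct^3 .
$$

On the other hand, summing over all sites,

$$
\eta^2P_n[v]=\eta^d\sum_{i,j}T_{ij}m_im_j\cos\frac{t(\phi(y_j)-\phi(y_i))}\eta .
$$

Replace $m_j$ by $m_i$, linearize $\phi$, and freeze $m$ and $\nabla\phi$ among the $s$ sites with the same $k$. By (3.2) and the Cauchy–Schwarz inequality, each operation costs $O(\eta)$. Then (3.1) and Lemma 2.2(i) give

$$
\lim\eta^2P_n[v]=\int\tau^2\omega^2\nu\;q(t\nabla\phi\circ\Phi)=t^2\int\tau^2\omega^2\nu\,Q[\nabla\phi\circ\Phi]+O(t^3).
$$

Apply Lemma 3.4, divide by $t^2$, let $t\to0$, and take the supremum over $X$. Since $\tau$ and $\phi$ are arbitrary,

$$
K[D\Phi^T\theta]\le b\,\omega^2\nu\,Q[\theta]\qquad\text{for all }\theta,\text{ almost everywhere.}
$$

*Lower bound.* Take $g_i=\xi\cdot x_i$ with $\xi\in\mathbb R^d$. Now $G$ is bounded and $\nabla Ig=\xi$ on the relevant elements, so (3.7) gives

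$$
\limsup\eta^2\Theta_n[v]\le t^2\int\tau^2K[\xi]+Ct^3 .
$$

The vector $v$ does not change if we replace $g$ by the cutoff $(\xi\cdot x)\tau'$, where $\tau'=1$ on the support of $\tau$. Make this replacement, and apply Lemma 2.2(ii) to $w=\omega v$. We have

$$
\operatorname{Im}(\overline{w_i}w_{i+e_l})=m_im_{i+e_l}\sin\frac{t(g_{i+e_l}-g_i)}\eta,\qquad|\sin r-r|\le r^2 .
$$

By Lemma 3.3, on each layer the difference quotients of $g$ converge weakly in $L^2$ to $\partial_lZ_g$. The products $m_im_{i+e_l}$ converge strongly to $Z_{m^2}$. Returning to $\Omega$ by (3.4), we obtain

$$
\liminf\eta^2P_n[v]\ge t^2\int\tau^2\omega^2\nu\,\big(2Q\vartheta\cdot(\nabla Z_g\circ\Phi)-Q[\vartheta]\big)-Ct^3 .
$$

Preimages of null sets are null, so the approximate chain rule applies to $Z_g\circ\Phi=g$. It gives $\nabla Z_g\circ\Phi=D\Phi^{-T}\xi$ almost everywhere on $\{\tau\ne0\}$.

Apply Lemma 3.4, divide by $t^2$ and let $t\to0$. Since $\tau$ is arbitrary, the resulting inequality between the integrands holds almost everywhere, simultaneously for all rational $\xi$ and $\vartheta$. Maximizing over $\vartheta$ gives

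$$
a\,\omega^2\nu\,Q[D\Phi^{-T}\xi]\le K[\xi].
$$

Since $\nu=|\det D\Phi|$, both bounds are proved. ∎

It remains to show that $\Phi$ is a homeomorphism. We use two known facts about a map in $W^{1,d}(\Omega,S^d)$ that satisfies $|D\Phi|^d\le C\det D\Phi$. Such a map has a continuous representative [8]. If it is not constant, then it is open and maps null sets to null sets, by Reshetnyak's theorems [15, Chapter I].

**Theorem 3.6.** *Suppose that a spectrally equivalent scaled Toeplitz preconditioner clusters on $[a,b]$.*

*(i) If $d\ge3$, there is a quasiconformal embedding $\Phi:\Omega\to\mathbb R^d$ such that $K_\Phi$ has condition number at most $b/a$ almost everywhere.*

*(ii) If $d\ge2$ and the family is quasi-uniform, there is an admissible pair with*

$$
a\omega^2\mathrm{Id}\le K_\Phi\le b\omega^2\mathrm{Id}\quad\text{a.e.} \tag{3.8}
$$

*Along a subsequence, $h^d\sum_i\delta_{x_i}$ converges vaguely in $\Omega$ to a positive multiple of $|\det D\Phi|\,dx$.*

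*Proof.* Replace $\Phi$ by $Q^{-1/2}\Phi$ and multiply $\omega$ by a constant. Lemma 3.5 then becomes (3.8). In particular, the singular values of $D\Phi$ are uniformly comparable. The area formula gives

$$
\|\nabla(\phi\circ\Phi)\|_{L^d(\Omega)}\le C\|\nabla\phi\|_{L^d(\mathbb R^d)}\qquad(\phi\in C_c^\infty).
$$

By cutting off at large radii and mollifying, it follows that

$$
\phi\circ\Phi\in W^{1,d}(\Omega)\quad\text{whenever }\phi\in L^\infty(\mathbb R^d)\text{ and }\nabla\phi\in L^d(\mathbb R^d). \tag{3.9}
$$

We show that $\chi=\operatorname{sign}\det D\Phi$ is constant. Let $0\le\zeta\in C_c^\infty(\Omega)$ and $\psi\in C_c^\infty(\mathbb R^d)$. Choose $\phi_l\in C_c^\infty$ equal to the $l$-th coordinate near the support of $\psi$. Take the map with components $\phi_l\circ\Phi$, and replace its $j$-th component by $\zeta\,(\psi\circ\Phi)$. The result lies in $W^{1,d}$ and has a compactly supported component, so its Jacobian has integral zero:

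$$
\int\big(\zeta\,\partial_j\psi\circ\Phi+(\psi\circ\Phi)\,(D\Phi^{-T}\nabla\zeta)_j\big)\det D\Phi=0 .
$$

Let $Y=(\chi\zeta)\circ\Phi^{-1}$, extended by zero. After a change of variables, this identity says that $Y$ has weak gradient $(\chi D\Phi^{-T}\nabla\zeta)\circ\Phi^{-1}$, also extended by zero. This gradient lies in $L^d$, because $|D\Phi^{-1}|^d|\det D\Phi|\le C$.

Apply (3.9) to $\max(Y,0)$. It gives $\zeta\,1_{\{\chi=1\}}\in W^{1,d}$ for every $\zeta\geq 0$. Thus $\chi$ is constant, and after a reflection $\chi=1$.

By (3.9) applied to stereographic projection, $\Phi\in W^{1,d}(\Omega,S^d)$. So $\Phi$ is continuous, open, and maps null sets to null sets. If two distinct points had the same image, disjoint neighborhoods of them would have images overlapping in an open set. This contradicts injectivity outside a null set. Hence $\Phi$ is a quasiconformal embedding into $S^d$.

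It omits a point, because $\Omega$ is not compact. A Möbius transformation sending that point to $\infty$ preserves the condition number of $K_\Phi$. This proves (i).

In case (ii), $\omega\asymp1$ and $\nu\asymp1$, so $D\Phi$ and $(D\Phi)^{-1}$ are bounded. Thus $\Phi$ is already finite and locally Lipschitz. Its inverse is quasiconformal with bounded derivative, so it is locally Lipschitz too. The limit of the node measures is given by (3.1).

For $\zeta\in C_c^\infty(\Omega)$, the vector $\omega\zeta$ now comes from a cutoff. By (3.4) and lower semicontinuity,

$$
\|\nabla(\omega\zeta)\|_2^2\le C\|\nabla Z_{\omega\zeta}\|_2^2\le C\liminf P_n[\zeta]\le C\|\nabla\zeta\|_2^2,
$$

with constants independent of $\zeta$. This gives (2.2). ∎

## 4. Construction of meshes and clustering properties

We use the Kuhn triangulation of $\mathbb Z^d$, which divides each unit cube into $d!$ simplices. For linear elements, its stiffness matrix for $-\Delta$ is the $(2d+1)$-point matrix, namely $L$ with $s=1$.

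### 4.1. Diffusion equations

**Theorem 4.1.** *Let $K$ be measurable and uniformly elliptic, and let $0<a\le b$. The following are equivalent.*

*(i) For some degree $p$, some quasi-uniform mesh family has a spectrally equivalent scaled Toeplitz preconditioner that clusters on $[a,b]$.*

*(ii) Some admissible pair satisfies (3.8).*

*When they hold, one can take $p=1$ and the $(2d+1)$-point matrix $T$.*

*Proof.* Theorem 3.6 shows that (i) implies (ii). Assume (ii). Put $\Omega'=\Phi(\Omega)$ and $\Psi=\Phi^{-1}$, and let $\Lambda$ bound $|D\Phi|$ and $|D\Psi|$. The interpolant of $\Psi$ need not be injective, so we use it only where $\Psi$ is nearly affine.

Dilate both domains by $1/h$. We work at distance at least $h^{-1/2}$ from $\partial\Omega'$. The maps $\Phi$ and $\Psi$ distort distances to the boundary by a factor at most $\Lambda$. In our region they also distort bounded distances by at most this factor, when $h$ is small. We choose constants in the order $\varepsilon_0,N,H,R$, all independent of $h$, the last three being integers.

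*Step 1: the structured part.* A *block* is a cube of the grid $R\mathbb Z^d$. Call a block $B$ in our region *regular* if, on the concentric cube $3B$, the map $\Psi$ is within $\varepsilon_0$ of an affine map whose linear part $M$ satisfies $|M^{\pm1}|\le\Lambda$. Let $U$ be the union of the regular blocks.

Let $\Psi_1$ be the Kuhn interpolant of the values $\Psi(k)$, where the values with $k\in\partial U$ are first rounded to $N^{-1}\mathbb Z^d$. Choose $\varepsilon_0$ and $1/N$ small in terms of $\Lambda$ and $d$. For regular $B$, the gradient of $\Psi_1$ on $3B$ is then so close to $M$ that $\Psi_1$ is injective there. Also $|\Psi_1-\Psi|\le1/2$ on $U$.

Two points of $U$ with the same image are therefore at distance at most $\Lambda\le R$, so they coincide. Thus $\Psi_1$ carries the Kuhn mesh of $U$ to a shape-regular mesh $\mathcal G$.

*Step 2: completion.* Let $\mathcal C$ consist of the Kuhn simplices of spacing $H$ that do not meet $\mathcal G$. The gap between $\mathcal C$ and $\mathcal G$ lies within distance $CH$ of $\Psi(\partial U)$.

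Consider all hyperplanes spanned by points of $N^{-1}\mathbb Z^d$ at mutual distances at most $CH$. They form a periodic, locally finite arrangement. The gap is a union of its cells, and each boundary simplex of $\mathcal C$ or $\mathcal G$ is a union of its faces.

Triangulate the gap by barycentric subdivision. Extend the induced boundary subdivisions into $\mathcal C$ and $\mathcal G$ by induction on dimension, coning from the barycenter every remaining simplex that has a subdivided face. Only simplices touching the gap change. Only finitely many subdivision patterns occur, so the resulting conforming mesh is shape regular and quasi-uniform.

*Step 3: numbering.* Give the vertex $\Psi_1(k)$, $k\in U$, the site $k$. Every other vertex in our region is either within $CH$ of $\Psi(\partial B)$, or a vertex of $\mathcal C$ in $\Psi(B)$, for some nonregular block $B$. Assign it to such a block. A block receives at most

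$$
C(H)R^{d-1}+(CR/H)^d
$$

vertices. Choose $H$, and then $R$, so that this is less than $(R-1)^d$.

For each nonregular block $B$ in our region, repeatedly insert barycenters in a simplex near the image of its center, until it has exactly $(R-1)^d$ vertices. Number these vertices by the interior sites of $B$. Finally, keep only the simplices at distance more than $2\Lambda h^{-1/2}$ from the complement of $\Omega$.

This gives a quasi-uniform mesh family. In a neighborhood of the retained region, vertices and sites are in bijection, and the vertex with site $k$ lies within bounded distance of $\Psi(k)$. So each mesh edge corresponds to a lattice path of bounded length, and conversely. It follows that $\Theta_n[v]\asymp L[v]$.

*Step 4: scaling.* The function $\tilde\omega=\omega\circ\Psi$ satisfies (2.2) on $\Omega'$, and that inequality is invariant under dilation. Let $\omega_k$ be the mean of $\tilde\omega$ on the unit cube centered at $k$, and put $P_n[v]=L[\omega v]$.

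Let $V$ be the Kuhn interpolant of $k\mapsto\max_{|l-k|_\infty\le2}|v_l|$. Summing over lattice edges and using Poincaré's inequality, we get

$$
\sum_{k\sim l}|\omega_k-\omega_l|^2|v_k|^2\le C\int|\nabla\tilde\omega|^2V^2\le C\int|\nabla V|^2\le CL[v].
$$

Multiplication by $\omega_k$ and by $1/\omega_k$ is thus bounded for $L$. This proves spectral equivalence.

*Step 5: clustering.* Fix $\varepsilon,\delta>0$. For a lattice simplex $\sigma$, let $L_\sigma$ be its Laplace element form, and let $\omega_\sigma$ be the weight at one vertex. Call $\sigma$ *good* if its image is an unmodified simplex of $\mathcal G$, the weights oscillate on it by at most $\varepsilon\delta$, and the element form $\Theta_\sigma$ of its image satisfies

$$
(a-\varepsilon)\omega_\sigma^2L_\sigma\le\Theta_\sigma\le(b+\varepsilon)\omega_\sigma^2L_\sigma .
$$

In the original units, almost every $y\in\Omega'$ is a differentiability point of $\Psi$ such that $\Psi(y)$ is a Lebesgue point of $K$ and $\omega$. By (3.8), the simplices containing such a point are good for all small $h$. Since $|\Omega'|<\infty$, only $o(n)$ nodes have sites that touch a bad simplex.

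If $v$ vanishes at those nodes, only good simplices contribute to either form, and

$$
\Big|P_n[v]-\sum_\sigma\omega_\sigma^2L_\sigma[v]\Big|\le C\varepsilon\delta\,|v|^2 .
$$

Moreover, $P_n[v]\ge\delta|v|^2$ on a subspace of codimension at most $C\delta^{d/2}n$. This follows from spectral equivalence and min-max comparison with the Dirichlet eigenvalues of a cube containing $\Omega$.

Hence at most $C\delta^{d/2}n+o(n)$ eigenvalues lie outside $[a-C\varepsilon,b+C\varepsilon]$. Let $h\to0$ and then $\delta\to0$. Undoing the dilation multiplies both matrices by $h^{d-2}$. ∎

### 4.2. Convection-diffusion equations

Unmarked norms of functions are now $L^2(\Omega)$ norms. The next lemma is a standard compactness argument.

**Lemma 4.2.** *Let $P_n$ be spectrally equivalent. Suppose that for every $\varepsilon>0$ and all small $h$,*

$$
|w^*(\Theta_n-P_n)z|\le\big(\varepsilon\|\nabla Iz\|+C\|Iz\|\big)\,\|\nabla Iw\|
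$$

*for all $w$ and all $z$ vanishing on some set of at most $r(\varepsilon)$ nodes. Then $P_n^{-1}A_n$ is strongly clustered at $1$, for every bounded $\beta$.*

*Proof.* The same estimate holds for $A_n-P_n$. By Rellich's theorem, $\|V\|\le\varepsilon\|\nabla V\|$ on a subspace of finite codimension in $H_0^1(\Omega)$. Thus the uniformly bounded matrices $P_n^{-1/2}(A_n-P_n)P_n^{-1/2}$ have at most $r'=r'(\varepsilon)$ singular values above $C\varepsilon$.

Order their eigenvalues by decreasing modulus. Weyl's product inequality gives $|\lambda_j|^j\le C^{r'}(C\varepsilon)^{j-r'}$ for $j\geq r'$. So $|\lambda_j|\le2C\varepsilon$ beyond an index independent of $n$. ∎

We also use superapproximation [14]. For a finite element function $V$ and $\omega\in C^{p+1}$,

$$
\|\nabla(\omega V-I(\omega V))\|\le C_\omega h\,\|\nabla V\|. \tag{4.1}
$$

This follows from the interpolation estimate, Leibniz's rule, inverse inequalities and Poincaré's inequality.

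**Theorem 4.3.** *Let $K$ be smooth and positive definite near $\overline\Omega$. The following are equivalent.*

*(i) For some degree, some mesh family has a spectrally equivalent scaled Toeplitz preconditioner that clusters on $\{1\}$.*

*(ii) There is a smooth conformal embedding of $(\Omega,K^{-1})$ into $\mathbb R^d$.*

*(iii) For every degree, some mesh family has a spectrally equivalent scaled Toeplitz preconditioner such that $P_n^{-1}A_n$ is strongly clustered at $1$ for every bounded $\beta$.*

*These statements hold if $d=2$. If they fail, there is $\kappa_0=\kappa_0(\Omega,K)>1$ with the following property. For every mesh family, every spectrally equivalent scaled Toeplitz preconditioner and every $[a,b]$ with $b/a<\kappa_0$, there is $c>0$ such that, for small $h$, at least $ch^{-d}$ eigenvalues of $P_n^{-1}\Theta_n$ lie outside $[a,b]$.*

*Proof.* If $d=2$, extend $K$ smoothly to the plane, equal to the identity outside a compact set. Solving the Beltrami equation gives global isothermal coordinates [1], so (ii) holds.

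If $d\ge3$ and (i) holds, Theorem 3.6 gives a quasiconformal embedding with $K_\Phi$ scalar almost everywhere. It is $1$-quasiconformal for the metric $K^{-1}$. A $1$-quasiconformal homeomorphism between smooth Riemannian manifolds is a smooth conformal diffeomorphism, by Lelong-Ferrand's theorem (see [12]). This gives (ii). Clearly (iii) implies (i).

Assume (ii). Write $K_\Phi=\omega^2\mathrm{Id}$ and $\Psi=\Phi^{-1}$. For compactly supported $V\in H^1(\Omega)$, integration by parts gives

$$
\mathcal E[V]:=\int_{\Phi(\Omega)}|\nabla((\omega V)\circ\Psi)|^2=\int_\Omega\omega^{-2}K[\nabla(\omega V)]=\int_\Omega\big(K[\nabla V]+W|V|^2\big), \tag{4.2}
$$

where $W=\omega\operatorname{div}(K\nabla\omega^{-1})$. We claim that $W$ is bounded and that $\mathcal E[V]\asymp\|\nabla V\|^2$, however $\Phi$ behaves near $\partial\Omega$.

If $d=2$, then $\omega^4=\det K$ and both claims are immediate. If $d\ge3$, put $g=(\det K)^{1/(d-2)}K^{-1}$, so that $K=\sqrt{\det g}\,g^{-1}$. The pullback of the Euclidean metric is $\omega^{-4/(d-2)}g$, and its scalar curvature vanishes. The conformal transformation law therefore gives

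$$
W=\frac{d-2}{4(d-1)}\operatorname{Scal}_g\sqrt{\det g},
$$

which is bounded. Also $|\det D\Phi|=\omega^{-2d/(d-2)}\sqrt{\det g}$. The Euclidean Sobolev inequality then yields $\mathcal E[V]\ge c\|V\|_{L^{2d/(d-2)}}^2\ge c\|V\|^2$. With (4.2), this proves the claim.

Fix $E\Subset\Omega$ and a degree $p$. Take the Kuhn simplices of spacing $\eta$ that meet $\Phi(\overline E)$, and map them by the piecewise linear interpolant $\Psi_\eta$ of $\Psi$. As $\eta\to0$, this interpolant and its gradient converge uniformly. For small $\eta$ it is therefore an embedding, and the shape regularity of the image mesh depends only on $K$.

Let $T$ be the degree $p$ Laplace matrix of the Kuhn mesh, and put $(D_n)_{ii}=\eta^{d-2}\omega(x_i)^2$. Then

$$
P_n[z]=\int K_\eta[\nabla I(\omega z)],\qquad K_\eta\circ\Psi_\eta=\frac{D\Psi_\eta D\Psi_\eta^T}{|\det D\Psi_\eta|},
$$

and $K_\eta\to\omega^{-2}K$ uniformly. By (4.1), $P_n[z]-\mathcal E[Iz]=o(1)\|\nabla Iz\|^2$.

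Exhaust $\Omega$ by sets $E_j$, and choose $\eta_j$ so that this relative error and the mesh size tend to zero. Spectral equivalence follows from the claim. Polarization, (4.2) and Lemma 4.2 give (iii).

For the last assertion, suppose that there are quasiconformal embeddings $\Phi_j$ for which $K_{\Phi_j}$ has condition number at most $\kappa_j\to1$. Make them orientation preserving, and normalize their values at three points by Möbius transformations. They are uniformly quasiconformal, so a subsequence converges locally uniformly to a quasiconformal embedding $\Phi$ into $S^d$ [20, §§19–21 and 37].

Away from the pole, the convergence is also weak in $W^{1,d}_{\rm loc}$. In the operator norm,

$$
|D\Phi_jK^{1/2}|^d\le\kappa_j^{(d-1)/2}\det(D\Phi_jK^{1/2}).
$$

By lower semicontinuity and weak continuity of the Jacobian, $\Phi$ satisfies this inequality with constant $1$. So it is conformal, and (ii) holds after a Möbius transformation.

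If (ii) fails, there is thus $\kappa_0>1$ such that no quasiconformal embedding has a smaller essential bound for the condition number of $K_\Phi$. A subsequence with $o(h^{-d})$ eigenvalues outside $[a,b]$ would then contradict Theorem 3.6(i). ∎

In the plane we can also fit the boundary and dispense with the projection. Conformal images of lattice meshes, repaired near finitely many points, were used by Bishop [4] to obtain optimal angle bounds. We use the same geometric idea.

Let $S$ be either the unit square meshed by right isosceles triangles or the unit $60^\circ$ rhombus meshed by equilateral triangles, with spacing $\eta=1/m$. Its Laplace matrix $T_n$, of order $n=(m-1)^2$, is two-level Toeplitz. The two symbols are those of [16]:

$$
4-2\cos\theta_1-2\cos\theta_2,\qquad\tfrac1{\sqrt3}\big(6-2\cos\theta_1-2\cos\theta_2-2\cos(\theta_1+\theta_2)\big).
$$

**Theorem 4.4.** *Let $\Omega$ be bounded by a simple closed polygon. Let $K$ be continuous on $\overline\Omega$, with $\det K\in C^2(\overline\Omega)$, and let $p=1$. There is a fitted mesh family, with $(m-1)^2$ interior nodes for every large $m$, such that*

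$$
P_n=D_n^{1/2}T_nD_n^{1/2},\qquad(D_n)_{ii}=\sqrt{\det K(x_i)},
$$

*is spectrally equivalent, and $P_n^{-1}A_n$ is strongly clustered at $1$.*

*Proof.* Put $\omega=(\det K)^{1/4}$ and $K_0=\omega^{-2}K$. The measurable Riemann mapping theorem gives a quasiconformal homeomorphism $\Psi:S\to\Omega$ with

$$
\frac{D\Psi D\Psi^T}{\det D\Psi}=K_0\circ\Psi .
$$

Both domains are quasidisks, so $\Psi$ extends to a quasiconformal map of the plane [11, II.8]. This extension is quasisymmetric, and its normalized rescalings form a precompact family of quasiconformal homeomorphisms [1, Chapter 3]. Let $Z$ consist of the corners of $S$ and the preimages of the corners of $\Omega$.

*Claim.* For every $\varepsilon>0$ there is $\rho$ with the following property for small $\eta$. If $y\in\overline S$ and $\operatorname{dist}(y,Z)\ge\rho\eta$, then on $\overline S\cap B(y,10\eta)$ the map $\Psi$ is within $\varepsilon\eta|M_y|$ of an affine map whose linear part $M_y$ satisfies $M_yM_y^T/\det M_y=K_0(\Psi(y))$.

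Suppose not, and take counterexamples with $\eta\to0$ and $\operatorname{dist}(y,Z)/\eta\to\infty$. Rescale the source by $\eta$ and the target by $\operatorname{diam}\Psi(B(y,\eta))$. By quasisymmetry, all corners of both domains tend to infinity. A limit map therefore takes a plane or half-plane onto a plane or half-plane, and fixes $\infty$. Since $K_0$ is continuous, it is conformal there for a constant metric. Hence it is affine there, a contradiction.

Fix a small $\varepsilon$ and the corresponding $\rho$. For $z\in Z$, let $S_z$ be the intersection of $S$ with a lattice parallelogram centered at a boundary node nearest to $z$. Give it a fixed number of cells, large enough that it contains $B(z,\rho\eta)$. On the remaining triangles, use the piecewise linear interpolant $\Psi_\eta$.

This interpolant is injective. For $|y-y'|<\eta$, this holds because its gradient is nearly constant and invertible on a convex set containing both points. For $|y-y'|\ge\eta$, quasisymmetry gives

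$$
|\Psi(y)-\Psi(y')|\ge c\eta\max(|M_y|,|M_{y'}|),
$$

which exceeds the interpolation errors. Boundary edges are mapped into the sides of $\Omega$.

The image triangles thus cover $\Omega$ except for one polygon $S_z'$ near each $\Psi(z)$. These polygons have a bounded number of vertices. After rescaling to unit diameter, the same estimates show that all their subsequential limits are simple polygons with distinct vertices. So they can be triangulated by diagonals with uniform shape regularity. Insert barycenters until $S_z'$ has as many interior nodes as $S_z$, and match the two sets of nodes arbitrarily. This gives the fitted family and its numbering.

Outside these patches, the form $T_n[w]$ is $\int K_\eta[\nabla Iw]$, with $K_\eta$ defined as before and uniformly elliptic. The Laplace energies on $S_z$ and $S_z'$ involve the same bounded set of unknowns. Both are uniformly bounded, and both are uniformly positive definite because each patch has Dirichlet nodes. Hence $T_n[w]\asymp\|\nabla Iw\|^2$, and (4.1) gives spectral equivalence.

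By the claim, for each $\varepsilon'>0$ we have $|K_\eta-K_0|\le\varepsilon'$ outside a bounded number of triangles. For vectors vanishing at the nodes of those triangles, (4.1) and the last identity in (4.2) give the hypothesis of Lemma 4.2. ∎

## 5. Examples and complexity issues

**A smooth medium for which every mesh fails.** Take

$$
K=\operatorname{diag}(e^{2x_3},e^{-2x_3},1)
$$

on any bounded domain in $\mathbb R^3$. The metric $K^{-1}$ has Ricci tensor $-2\,dx_3^2$ and constant scalar curvature. Its Cotton tensor is a nonzero multiple of $\delta_{j3}H_{ik}-\delta_{i3}H_{jk}$, where $H=\operatorname{diag}(-e^{-2x_3},e^{2x_3},0)$ is the covariant Hessian of $x_3$. This tensor vanishes nowhere, whereas it vanishes for every conformally flat metric.

By Theorem 4.3, every spectrally equivalent preconditioner (1.2) has at least $ch^{-d}$ outliers, in every degree and on every shape-regular family. On quasi-uniform meshes this is a positive fraction of the spectrum. The same conclusion holds for every smooth $K$ whose Cotton tensor ($d=3$) or Weyl tensor ($d\ge4$) is nonzero at one point.

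**Convergence to a structured mesh.** Let $d=2$ and let $K$ be scalar, as in [16]. Suppose that a quasi-uniform family has a spectrally equivalent preconditioner (1.2) that clusters on $\{1\}$. By Section 3, along a subsequence and up to a linear map, the rescaled numberings converge to a conformal map $\Phi$. The limiting node density is a multiple of $|\Phi'|^2$, so its logarithm is harmonic. For any other limiting density, the two spectral properties cannot hold together, however close to equilateral most triangles are.

**A discontinuous coefficient.** Let $d=2$ and $K=k\,\mathrm{Id}$, where $k$ equals $1$ and $\kappa>1$ on the two sides of a segment. Taking determinants in (3.8) gives $a\omega^2\le k\le b\omega^2$. A function in $H^1_{\rm loc}$ cannot jump across the segment, so $b/a\ge\kappa$. On quasi-uniform meshes, no spectrally equivalent preconditioner (1.2) can therefore cluster on an interval of ratio smaller than the contrast.

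**Cost.** With the square lattice in Theorem 4.4, applying $P_n^{-1}$ takes diagonal scalings and two sine transforms, hence $O(n\log n)$ operations. This count excludes the construction of the mesh.

## 6. Perspectives and future works

The necessary conditions apply to all the families considered, fitted or not. The constructions in Theorems 4.1 and 4.3 use inner approximations of the domain. We have not determined which polyhedra admit *fitted* meshes with a strong cluster, even for the Laplacian. Nor have we estimated the order of the discretization error on the meshes constructed here.

Spectral equivalence is what provides compactness in Section 3, and we leave open the least number of outliers attainable without it. Finally, Theorem 4.1 reduces the best attainable ratio $b/a$ on quasi-uniform meshes to an extremal problem for the pair $(\Phi,\omega)$. It would be interesting to solve that problem for a medium that is not conformally flat.
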